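# FoCal: A Dimension-Free Refinement Budget for Lipschitz Proposal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast generative policies often pair a cheap proposal network with an expensive diffusion refiner. We ask how many refiner calls such a pair needs. Without a proposal, matching the refiner's own accuracy can take nearly $n$ calls in dimension $n$. We introduce Forecast Calibration (FoCal), whose refiner budget does not depend on $n$. Suppose the proposal network has excess denoising loss at most $K$ and noise-normalized Lipschitz constant $L$. It need not be the denoiser of any distribution, and the target needs only a second-moment bound. Let $\mathcal E$ be the refiner's excess loss and let $\varepsilon\le K$. On a sufficiently fine grid spanning $J$ octaves of signal-to-noise ratio, FoCal samples the target at the final noise level with KL error at most $2\mathcal E+\varepsilon$. It uses $O(LJK/\varepsilon)$ refiner calls in total and $\widetilde O(K/\varepsilon)$ proposal calls per grid step.

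We also prove that every sampler needs $\Omega(\min\{n,LK/\varepsilon\})$ refiner calls, even with unlimited use of the proposal network. This holds for fixed $J$, small $\varepsilon$, $L$ above a constant, and $n$ and $K/\varepsilon$ above logarithmic thresholds, when $\mathcal E$ may be a constant fraction of $\varepsilon$. In that regime the bounds match up to constants whenever $LK/\varepsilon\le n$.

## 1 Introduction

A robot policy must produce accurate actions before the scene changes. A diffusion network can be accurate, but each evaluation is slow. One response is to let a cheap model do most of the work and to consult the expensive model rarely.

FReD-VLA follows this design (Anonymous, 2026). A flow network proposes an action chunk, which is re-noised and then denoised by a separately trained diffusion network. Its analysis relates proposal quality to a sufficient number of refiner calls for a Gaussian target and an exact denoiser. Multimodal targets and learned refiners are outside that budget. The analysis also leaves open whether the two networks could be combined more efficiently.

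The single-network problem was settled recently. When the allowed score error is comparable to the desired output error, the worst-case cost is $\widetilde\Theta(n)$ calls (Wang & Zhang, 2026; Chen et al., 2026b). A second network could help, but its errors are difficult to use. A learned network can disagree with itself across noise levels. Its discrepancy from the refiner at one step may therefore say nothing about the next step.

We address this by comparing forecasts. A single exact denoiser call gives the expected state of the true diffusion at every later time. Short rollouts of the proposal network give another forecast of that state. The difference between the two is a small martingale plus a term of small total variation, however irregular the proposal is in time. It can be measured rarely and reused.

We prove the following:

- **A dimension-free budget.** For a Lipschitz proposal and a fine grid, $O(LJK/\varepsilon)$ refiner calls give KL error $2\mathcal E+\varepsilon$ at the final noise level (Theorem 1). Neither the target nor the refiner needs to be smooth. The number of proposal calls can be nearly linear in $n$.
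- **A matching lower bound.** When the refiner's loss may be comparable to $\varepsilon$, the product $LK/\varepsilon$ is necessary until it reaches $n$ (Theorem 2). This requires fixed $J$, small $\varepsilon$, and the thresholds on $L$, $n$ and $K/\varepsilon$ stated there.
- **Two consequences.** Without a Lipschitz bound, a proposal within a logarithmic factor of the desired accuracy can still leave $\Omega(n)$ calls to be made. Re-noising followed by DDIM can need $\Omega(\sqrt n)$ calls on a Gaussian example where FoCal needs $O(J)$ (Sections 4.2 and 4.3).

## 2 Related Work

### 2.1 Informed starts and refinement

SDEdit starts denoising from a noised guide (Meng et al., 2022), and Chung et al. (2022) study this shortcut through contraction. HybridFlow (Dong et al., 2026) and FReD-VLA apply re-noising to robot actions. The Gaussian analysis in FReD-VLA builds on the sampling angles of Sabour et al. (2024).

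These methods use the proposal once, as an initial state. FoCal uses the proposal network throughout sampling. Our lower bound covers both designs.

### 2.2 Sampling with cheap and expensive networks

T-Stitch switches between a small and a large model (Pan et al., 2024). Dual-Rate Diffusion interleaves heavy and light networks (Bartosh et al., 2026). Tortoise and Hare Guidance (2025) evaluates guidance branches on different grids. Jacot (2026) proves a polynomial speedup for approximating SDE solutions with a hierarchy of drift estimates. Speculative samplers verify drafts through batches of target calls, which reduces sequential rounds (De Bortoli et al., 2025; Anari et al., 2025).

We count every expensive call and measure both networks by their denoising losses. Correcting a coarse propagator with a stored defect is a classical idea, used for example in parareal (Lions et al., 2001). We estimate forecasts with multilevel Monte Carlo (Giles, 2008) and randomized Euler steps (Kruse & Wu, 2017). The new ingredient is Lemma 1, which bounds the variation of the forecast defect by the proposal's loss.

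### 2.3 Query complexity of diffusion sampling

Benton et al. (2024) obtain KL error $\varepsilon$ in $\widetilde O(n/\varepsilon)$ steps, up to score error. Conforti et al. (2025) control discretization through Fisher information relative to a Gaussian. Their use of a score measured against a reference is a close precedent for our upper bound. Chen et al. (2026a) reduce the count to $\widetilde O(n)$. Zhang et al. (2025) obtain $\sqrt n$ dependence for Lipschitz score estimates. Xun & Price (2026) prove a $\widetilde\Omega(\sqrt n)$ lower bound. Wang & Zhang (2026) and Chen et al. (2026b) determine the trade-off between $\sqrt n$ and $n$ calls as score accuracy varies.

Our lower bound borrows the dyadic codebooks and truncation estimates of Wang & Zhang, and the use of likelihood-ratio gates from Xun & Price. Their codebooks are hidden from the sampler. We place many candidate codebooks inside one public Lipschitz network, and this produces the factor $L$.

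## 3 Method

### 3.1 Problem formulation

Fix the task condition and write the action chunk as $X\sim p$ on $\mathbb R^n$, with $\mathbb E|X|^2\le n$. We index noise by the signal-to-noise ratio $t$:

$$Y_t=tX+B_t,\qquad m(t,y)=\mathbb E[X\mid Y_t=y].\tag{1}$$

Here $B$ is an independent Brownian motion, so $Y_t/t$ is the action with noise of variance $1/t$.

**Grid.** Fix $t_*\in(0,1]$, an integer $J\ge1$, and a power of two $G$. The grid has $G$ equal steps in each octave of $t+t_*$:

$$t_0=0,\qquad t_{k+1}=t_k+\eta_k,\qquad \eta_k=t_*2^{\lfloor k/G\rfloor}/G.\tag{2}$$

Sampling ends at step $S=JG$ and time $T=t_S=t_*(2^J-1)$. The goal is $p_T=p*\mathcal N(0,I/T)$. We abbreviate $Y_k=Y_{t_k}$ and $m_k=m(t_k,Y_k)$.

**Networks.** A network is a family of measurable maps $g_k:\mathbb R^n\to\mathbb R^n$ for $0\le k<S+G$. It thus covers one octave beyond the output level. Its excess denoising loss is

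$$\operatorname{err}(g)=\frac12\sum_{k<S+G}\eta_k\,\mathbb E|g_k(Y_k)-m_k|^2.\tag{3}$$

We are given a proposal network $g$ and a refiner $f$. Write $\mathcal E=\operatorname{err}(f)$. The sampler knows numbers $K$ and $L\ge1$ such that

$$\operatorname{err}(g)\le K,\qquad |g_k(y)-g_k(y')|\le\frac{L}{t_k+t_*}|y-y'|.\tag{4}$$

For $t\ge t_*$, the second condition bounds the Lipschitz constant of the map from noisy action to predicted action by a number between $L/2$ and $L$. A Gaussian denoiser with covariance at most $I/t_*$ has $L=1$.

A straight-path flow network $v$ supplies such a $g$ without retraining. At flow time $s$, with $t=s^2/(1-s)^2$, its clean prediction is $a+(1-s)v(a,s)$ at $a=sy/t$.

### 3.2 Rollout forecasts

The proposal network defines the chain

$$Y'_{l+1}=Y'_l+\eta_lg_l(Y'_l)+\sqrt{\eta_l}\,\xi_l,\qquad \xi_l\sim\mathcal N(0,I).\tag{5}$$

Assume $G\ge4L$, and let $I$ be the largest integer with $2^I\le G/(4L)$. For each scale $0\le i\le I$, cut the grid into consecutive blocks of $2^i$ steps. The *checkpoint* $c$ of step $k$ is the end of the block after the one containing $k$. Define

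$$F^i_k(y)=\frac{\mathbb E[Y'_c\mid Y'_k=y]-y}{t_c-t_k}.\tag{6}$$

The same formula applied to the true process gives exactly $m(t_k,y)$. Appendix A.3 constructs a Monte Carlo estimate $\widehat F^i_k$ that uses only $g$.

### 3.3 Held corrections

A *hold* $\mathcal H_{b,r}$ refreshes a sequence once every $r$ steps, with an independent uniform phase. Between refreshes it repeats the stored value. It clears that value at the start of each block of $b$ steps. Explicitly, let $\delta\in\{0,\dots,r-1\}$ be the lag at step $k$. Then $(\mathcal H_{b,r}z)_k=z_{k-\delta}$ if $k-\delta$ and $k$ lie in the same block, and it is zero otherwise.

Given parameters $R,R'\ge2$, set

$$\mathcal H_*=\mathcal H_{2^I,\ \max\{1,\lfloor2^I/R\rfloor\}},\qquad \mathcal H_i=\mathcal H_{2^{i-1},\ \max\{1,\lfloor2^i/R'\rfloor\}}.$$

FoCal predicts the clean action by

$$\widehat m=\mathcal H_*(f-\widehat F^I)+\sum_{i=1}^I\mathcal H_i(\widehat F^i-\widehat F^{i-1})+\widehat F^0.\tag{7}$$

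Each term is evaluated along the sampler's own path, and only when a refresh needs it. Starting from $\widehat Y_0=0$, FoCal runs

$$\widehat Y_{k+1}=\widehat Y_k+\eta_k\widehat m_k+\sqrt{\eta_k}\,\xi_k$$

and returns $\widehat Y_S/T$.

Only the first term of Equation 7 calls the refiner. The remaining terms track $F^I$ cheaply by refreshing long forecasts rarely and short forecasts often.

### 3.4 Theoretical analysis of the refinement budget

**Theorem 1 (A dimension-free refiner budget).** *Assume $\mathbb E|X|^2\le n$ and Equation 4. Let $0<\varepsilon\le K$ and $G\ge\max\{4L,\,20(J+1)n/\varepsilon\}$. With the parameters in Appendix A.4, the output law $\widehat p$ of FoCal satisfies*

$$\mathrm{KL}(p_T\,\|\,\widehat p)\le2\mathcal E+\varepsilon.\tag{8}$$

*On every run, the numbers of refiner and proposal calls satisfy*

$$N_D\le C\,LJ\,\frac K\varepsilon,\qquad N_F\le C\,JG\,\frac K\varepsilon\log^7G,\tag{9}$$

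*where $C$ is a universal constant.*

Appendix A gives the proof. The proposal's error multiplies the refiner budget, and no additive term depends on the dimension. The refiner's loss is needed only under the true noisy marginals.

On the coarsest admissible grid, $N_F$ is nearly linear in $n$ for fixed $L,J,K,\varepsilon$. The uninformative choice $g_k(y)=y/(t_k+t_*)$ has $L=1$ and $K=O(nJ)$. It recovers the $O(nJ^2/\varepsilon)$ budget of ordinary diffusion sampling.

For actions in $[-1,1]^n$, Equation 8 also controls the temporal metric of FReD-VLA. That metric satisfies $\|e\|_{Q_\lambda}^2\le(1+8\lambda)|e|^2/n$. After clipping the output to the cube, Pinsker's inequality bounds its $W_{2,Q_\lambda}$ distance from $p$ by

$$\sqrt{1+8\lambda}\,\bigl(T^{-1/2}+2(\mathcal E+\varepsilon/2)^{1/4}\bigr).$$

## 4 Limits of Refinement

We now ask **(Q1)** whether another sampler can use fewer refiner calls, **(Q2)** whether an accurate proposal suffices without regularity, and **(Q3)** whether re-noising already attains the same budget.

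### 4.1 The optimal number of refiner calls

Here a sampler receives a complete description of $g$ and has unlimited computation and randomness. It may make at most $N$ adaptive queries to $f$, at arbitrary grid levels and points.

**Theorem 2 (The product is necessary).** *Fix $J\ge1$ and $\rho\in(0,1]$, and take $t_*=1$. There are $c,C>0$, depending only on $J$ and $\rho$, with the following property. Suppose*

$$\varepsilon\le c,\qquad L\ge C,\qquad n\ge C\log(1/\varepsilon),\qquad K/\varepsilon\ge C\log(L/\varepsilon).\tag{10}$$

*For every $G$ and every sampler with $N\le c\min\{n,LK/\varepsilon\}$, there are a target $p$ on $[-1,1]^n$, a proposal satisfying Equation 4, and a refiner with $\mathcal E\le\rho\varepsilon$, for which $\mathrm{KL}(p_T\|\widehat p)>\varepsilon$.*

Appendix B gives the proof. Let $N^\star$ be the least budget that guarantees KL error $\varepsilon$ for all instances with $\mathcal E\le\varepsilon/4$. Fix $J$ and $t_*=1$. Assume Equation 10 with $\rho=1/4$, together with $LK/\varepsilon\le n$ and $G\ge40(J+1)n/\varepsilon$. Theorem 1 at tolerance $\varepsilon/2$ and Theorem 2 then give

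$$N^\star=\Theta\!\left(\frac{LK}{\varepsilon}\right).\tag{11}$$

In this range, halving the proposal's Lipschitz constant is worth as much as halving its loss.

### 4.2 Is an accurate proposal enough?

Take $L=n$ and $K=C\varepsilon\log(n/\varepsilon)$ in Theorem 2, with $\varepsilon$ and $n$ as in Equation 10. The proposal's loss is now only a logarithmic factor above the goal. Removing that factor still takes $\Omega(n)$ refiner calls. Up to logarithms, this is the known cost with no proposal. A dimension-free budget therefore cannot follow from the two losses alone.

### 4.3 Comparison with re-noising

Take $p=\mathcal N(0,I)$ and proposal samples from $\mathcal N(\mu,I)$, where $|\mu|^2=2K_0$. Let $T\ge1$. Re-noise to standard deviation $\tan\vartheta$, then take $N$ DDIM steps with the exact denoiser down to $\tan\vartheta_T=T^{-1/2}$.

The Gaussian angle formula (Sabour et al., 2024; Anonymous, 2026) gives

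$$\mathrm{KL}(p_T\|\widehat p)=K_0\cos^2\vartheta+\frac n2(e^x-1-x),\qquad x=-2\sum_j\log\cos\Delta\vartheta_j\ge\frac{(\vartheta-\vartheta_T)^2}N.$$

Error $K_0/4$ requires $\vartheta\ge\pi/3$, while $\vartheta_T\le\pi/4$. Since $e^x-1-x\ge x^2/2$, it also requires

$$N\ge(\pi/12)^2\sqrt{n/K_0}.$$

The same proposal has denoiser $g_k(y)=(\mu+y)/(1+t_k)$, with $L=t_*=1$ and $\operatorname{err}(g)\le2K_0$. FoCal reaches error $K_0/4$ with $O(J)$ refiner calls in every dimension.

## 5 Conclusion

For Lipschitz proposals, the refiner budget is controlled by the proposal's sensitivity times the desired error reduction. FoCal attains this budget without retraining either network. No sampler improves on it by more than a constant factor in the regime of Equation 11.

The results have three limits. The lower bound does not cover ratios $K/\varepsilon$ below its logarithmic threshold, or refiners guaranteed to have $\mathcal E=o(\varepsilon)$. FoCal makes many more proposal calls than a one-step policy, and we have not measured its latency. The guarantees concern the distribution of one action chunk and do not imply closed-loop success.

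## AI use statement

This paper was written by an AI system. It contains no experiments, and its proofs have not been machine-checked.

## A Analysis of forecast calibration

This appendix proves Theorem 1. Throughout, networks, forecasts and holds are evaluated along the true process $Y$, with independent auxiliary randomness. For a random sequence $z$, write

$$\|z\|^2=\frac12\sum_{k<S}\eta_k\,\mathbb E|z_k|^2.$$

The letter $C$ denotes universal constants.

### A.1 From drift error to KL error

We use two standard facts (Guo et al., 2005; El Alaoui & Montanari, 2022). First, $m(t,Y_t)$ is a martingale in the filtration $\mathcal F$ of $Y$, and $W_t=Y_t-\int_0^tm(s,Y_s)\,ds$ is an $\mathcal F$-Brownian motion. Second, the conditional mutual information between $X$ and the observations on an interval, given the past, equals $\frac12\int\mathbb E|X-m(s,Y_s)|^2ds$ over that interval.

At the start of octave $j$, the mean squared denoising error is at most $\min\{n,n/t_{jG}\}\le2n/(t_*2^j)$. Orthogonality of martingale increments gives

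$$\frac12\sum_{k<S+G}\eta_k\,\mathbb E|m_{k+1}-m_k|^2\le\Delta:=\frac{(J+1)n}G.\tag{12}$$

Condition on the past and on the auxiliary randomness. The expected KL divergence between the true increment and $\mathcal N(\eta_k\widehat m_k,\eta_kI)$ is $\frac{\eta_k}2\mathbb E|X-\widehat m_k|^2$ minus the conditional mutual information. By the second fact, it equals

$$\frac{\eta_k}2\mathbb E|m_k-\widehat m_k|^2+\frac12\int_{t_k}^{t_{k+1}}\mathbb E|m(s,Y_s)-m_k|^2ds.$$

The chain rule and data processing now give

$$\mathrm{KL}(p_T\|\widehat p)\le\|m-\widehat m\|^2+\Delta.\tag{13}$$

Define $a_k=\int_{t_k}^{t_{k+1}}(m(s,Y_s)-g_k(Y_k))\,ds$. The true path is a perturbed proposal chain:

$$Y_{k+1}=Y_k+\eta_kg_k(Y_k)+(W_{t_{k+1}}-W_{t_k})+a_k.\tag{14}$$

Cauchy–Schwarz and orthogonality give $\frac12\sum_{k<S+G}\mathbb E|a_k|^2/\eta_k\le K+\Delta$.

**Block notation.** Fix a scale $i$ and put $b=2^i$. Consider a block $\mathcal B=[k_0,k_0+b)$ below $S$, with checkpoint $c=k_0+2b$ and step size $\eta$. All steps in $[k_0,c)$ have size $\eta$ or $2\eta$. For $k\in\mathcal B$, the horizon $h_k=t_c-t_k$ therefore lies in $[b\eta,3b\eta]$. Set

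$$\kappa_{\mathcal B}=\sum_{l=k_0}^{c-1}\frac{\mathbb E|a_l|^2}{\eta_l}.$$

Each step is counted for at most two blocks. With Cauchy–Schwarz, this gives

$$\sum_{\mathcal B}\kappa_{\mathcal B}\le4(K+\Delta),\qquad \mathbb E\Bigl(\sum_{l=k_0}^{c-1}|a_l|\Bigr)^2\le3b\eta\,\kappa_{\mathcal B}.\tag{15}$$

Finally, Equations 2 and 4 give

$$\eta_l\operatorname{Lip}(g_l)\le L/G\le1/(4b).\tag{16}$$

With shared noise, at most $2b$ proposal steps thus expand distances by at most $e^{1/2}<2$.

### A.2 The forecast defect varies slowly

**Lemma 1.** *Let $z=m-F^i$ and $b=2^i$. If $\mathcal H$ is $\mathcal H_{b,r}$ or $\mathcal H_{b/2,r}$, then*

$$\|z-\mathcal Hz\|^2\le144\,\frac rb\,(K+\Delta).\tag{17}$$

*The left side is zero when $r=1$. Also, $\|\mathcal Hw\|\le\|w\|$ for every sequence $w$ independent of the phase.*

*Proof.* Fix a block and let $\varphi_l(y)=\mathbb E[Y'_c\mid Y'_l=y]$. These maps are 2-Lipschitz, and $\varphi_c$ is the identity. Define

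$$v_l=\mathbb E[\varphi_{l+1}(Y_{l+1})\mid\mathcal F_{t_l}]-\varphi_l(Y_l).$$

By Equation 14, $\varphi_l(Y_l)=\mathbb E[\varphi_{l+1}(Y_{l+1}-a_l)\mid\mathcal F_{t_l}]$. Hence $|v_l|\le2\,\mathbb E[|a_l|\mid\mathcal F_{t_l}]$. For $V=\sum_{l=k_0}^{c-1}|v_l|$, Cauchy–Schwarz and Jensen's inequality give

$$\mathbb EV^2\le12\,b\eta\,\kappa_{\mathcal B}.$$

Since $\mathbb E[Y_c\mid\mathcal F_{t_k}]=Y_k+h_km_k$, telescoping gives

$$D_k:=h_kz_k=\mathbb E\Bigl[\sum_{l=k}^{c-1}v_l\Bigm|\mathcal F_{t_k}\Bigr]=\mathbb E\Bigl[\sum_{l=k_0}^{c-1}v_l\Bigm|\mathcal F_{t_k}\Bigr]-\sum_{l=k_0}^{k-1}v_l.\tag{18}$$

The middle expression shows that $\mathbb E|D_k|^2\le\mathbb EV^2$. The last expression is a martingale with second moment at most $\mathbb EV^2$, minus a process with total variation at most $V$. Along any fixed increasing sequence in $\mathcal B$, the expected squared increments of $D$ therefore sum to at most $4\,\mathbb EV^2$.

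Put $q=\mathbb EV^2/(b\eta)^2$. For $k<k'$,

$$z_{k'}-z_k=\frac{D_{k'}-D_k}{h_{k'}}+D_k\Bigl(\frac1{h_{k'}}-\frac1{h_k}\Bigr).$$

The sequence $1/h_k$ is increasing and at most $1/(b\eta)$. So $\mathbb E|z_k|^2\le q$, and the expected squared increments of $z$ along any fixed increasing sequence sum to at most $10q$.

Fix a lag $\delta\ge1$. The pairs $(k-\delta,k)$ in $\mathcal B$ form at most $\delta$ increasing sequences. At most $2\delta$ indices have a cleared hold. The total expected squared error at this lag is thus at most $12\delta q$.

At each step the lag is uniform on $\{0,\dots,r-1\}$. Averaging gives

$$\sum_{k\in\mathcal B}\mathbb E|z_k-(\mathcal Hz)_k|^2\le6rq\le\frac{72\,r\,\kappa_{\mathcal B}}{b\eta}.$$

Multiplying by $\eta/2$ and using Equation 15 proves Equation 17. For $r=1$ the hold is the identity. For the last claim, each fixed lag shifts $w$ within blocks of constant step size and drops some terms. ∎

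### A.3 Estimating a forecast

**Lemma 2.** *For every $P\ge1$, there is an estimator $\widehat F^i_k$ using at most $C((i+2)P+2^i)$ proposal calls such that*

$$\|\widehat F^i-F^i\|^2\le C(i+2)\,\frac{K+2^i\Delta}P.\tag{19}$$

*Proof.* Fix $k$ and the starting point $y$. Write $h=h_k$ and $\gamma=g_k(y)$. Let $W'_l$ be the rollout noise accumulated since step $k$, and define

$$\psi_l(z)=g_l\bigl(y+W'_l+(t_l-t_k)\gamma+z\bigr)-\gamma,\qquad Z_{l+1}=Z_l+\eta_l\psi_l(Z_l),\quad Z_k=0.$$

Then $F^i_k(y)=\gamma+\mathbb EZ_c/h$. Put

$$\Theta_k(y)=\frac1h\sum_{l=k}^{c-1}\eta_l\,\mathbb E|\psi_l(Z_l)|^2.$$

In particular, $\mathbb E|Z_c|^2\le h^2\Theta_k$.

*Coarse rollouts.* For $0\le j\le i+1$, divide $[k,c)$ into consecutive cells of $2b/2^j$ steps, allowing a shorter last cell. There are at most $2^j$ cells. In a cell $\mathcal C$ of duration $\eta_{\mathcal C}$, draw $l$ independently with probability $\eta_l/\eta_{\mathcal C}$ and update

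$$\widehat Z\leftarrow\widehat Z+\eta_{\mathcal C}\psi_l(\widehat Z).$$

Start from zero and call the final value $\widehat Z^{(j)}$. The finest level is exact: $\widehat Z^{(i+1)}=Z_c$.

Let $Z_{\mathcal C}$ be the exact value at the start of the cell. The increment of the error is

$$\eta_{\mathcal C}[\psi_l(\widehat Z)-\psi_l(Z_{\mathcal C})]+\eta_{\mathcal C}[\psi_l(Z_{\mathcal C})-\psi_l(Z_l)]+\Bigl[\eta_{\mathcal C}\psi_l(Z_l)-\sum_{l'\in\mathcal C}\eta_{l'}\psi_{l'}(Z_{l'})\Bigr].$$

By Equation 16, $\eta_{\mathcal C}\operatorname{Lip}(\psi_l)\le|\mathcal C|/(2b)\le2^{-j}$. These coefficients sum to at most one, so the first terms cost a Grönwall factor of at most $e$.

The norms of the second terms sum to at most $2^{-j}\sum_l\eta_l|\psi_l(Z_l)|$. Given $W'$, the third terms are independent and centered. Their expected squared norms sum to at most $(\max\eta_{\mathcal C})h\Theta_k\le4\cdot2^{-j}h^2\Theta_k$. Doob's maximal inequality and Grönwall's inequality therefore give

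$$\mathbb E|\widehat Z^{(j)}-Z_c|^2\le C2^{-j}h^2\Theta_k.$$

*The estimator.* Set $\widehat Z^{(-1)}=0$. At level $j$, average $\lceil P2^{-j}\rceil$ independent copies of $\widehat Z^{(j)}-\widehat Z^{(j-1)}$, sharing $W'$ within each difference. Sum these independent averages, divide by $h$, and add $\gamma$. The result is unbiased for $F^i_k(y)$. It has the stated cost and mean squared error at most $C(i+2)\Theta_k(y)/P$.

*Averaging along the true path.* Take $y=Y_k$ and, for this calculation, drive the rollout with the increments of $W$. Equations 14 and 16 give $|Y'_l-Y_l|\le2\sum_{l'=k_0}^{c-1}|a_{l'}|$. With $u_l=m_l-g_l(Y_l)$,

$$\psi_l(Z_l)=[g_l(Y'_l)-g_l(Y_l)]-u_l+(m_l-m_k)+u_k.$$

Equations 15 and 16 imply

$$\mathbb E\Theta_k(Y_k)\le4\Bigl[\frac{\kappa_{\mathcal B}}{b\eta}+\frac1{b\eta}\sum_{l=k_0}^{c-1}\eta_l\mathbb E|u_l|^2+\mathbb E|m_c-m_{k_0}|^2+\mathbb E|u_k|^2\Bigr].$$

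Multiply by $\eta_k/2$ and sum over $k<S$. Equations 4, 12 and 15 bound the result by $20(K+b\Delta)$. This proves Equation 19. ∎

### A.4 Proof of Theorem 1

Put $\varepsilon'=\varepsilon/20$, so that $\Delta\le\varepsilon'\le K$. Use Lemma 2 with $P=P_i$ at scale $i$. For a sufficiently large universal $C_0$, choose

$$R=C_0\frac K\varepsilon,\qquad R'=(I+2)^2R,\qquad P_i=C_0(I+2)^3\Bigl(\frac K\varepsilon+2^i\Bigr).$$

**Accuracy.** Write $z^i=m-F^i$. We have

$$m=z^I+\sum_{i=1}^I(F^i-F^{i-1})+F^0,\qquad F^i-F^{i-1}=z^{i-1}-z^i.$$

Subtract Equation 7 and use that holds do not increase the norm:

$$\|m-\widehat m\|\le\sqrt{\mathcal E}+\|(1-\mathcal H_*)z^I\|+\sum_{i=1}^I\|(1-\mathcal H_i)(z^{i-1}-z^i)\|+2\sum_{i=0}^I\|\widehat F^i-F^i\|.$$

Lemma 1 bounds the second term by $C\sqrt{K/R}$ and the third by $CI\sqrt{K/R'}$. Lemma 2 bounds the fourth by $C\sqrt{\varepsilon/C_0}$. Each is at most $\sqrt{\varepsilon'}$. Equation 13 gives

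$$\mathrm{KL}(p_T\|\widehat p)\le(\sqrt{\mathcal E}+3\sqrt{\varepsilon'})^2+\varepsilon'\le2\mathcal E+\varepsilon.$$

**Refiner calls.** The period of $\mathcal H_*$ is at least $2^I/(2R)>G/(16LR)$. Hence $N_D\le\lceil16LJR\rceil$.

**Proposal calls.** The forecast at scale $i$ is needed at no more than $CS\min\{1,R'/2^i\}$ steps. Each estimate costs at most $C(I+2)^4(K/\varepsilon+2^i)$ calls. The product is at most $CS(I+2)^4R'$. Summing over scales gives $N_F\le CS(I+2)^7K/\varepsilon$, as claimed. ∎

## B Proof of the lower bound

This appendix proves Theorem 2. Its notation is independent of Appendix A. Constants $C_J$ depend only on $J$.

### B.1 Targets

Let $\iota\in(0,\log2)$ be the mutual information between a uniform sign and its observation at time $T$. Small constants $c_1=c_1(J)$ and $\beta=\beta(J,\rho)\le1$ will be chosen below. Set

$$\alpha=9\varepsilon,\quad s=c_1\frac K\varepsilon,\quad d=\min\{n,\lfloor2^{-J-4}Ls\rfloor\},\quad q=\Bigl\lfloor\frac{\iota d}4\Bigr\rfloor,\quad M=\Bigl\lfloor\frac{\beta q}{2\alpha}\Bigr\rfloor.$$

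We choose the constants in Equation 10 last. They make $s/\log(L/\varepsilon)$ and $d/\log(1/\varepsilon)$ as large as we wish. In particular, we may assume

$$\alpha\le\tfrac12,\qquad e^s\ge d/\alpha,\qquad d/q\le C_J,\qquad M\ge2,\qquad \alpha e^{\iota d/4}>20d^2.\tag{20}$$

We work in $d$ coordinates. On the remaining coordinates, the target and both networks are zero.

Let $\nu$ be uniform on $\{\pm1\}^d$. A *book* contains, for each $1\le k\le q$, exactly $2^k$ words of mass $\alpha2^{-k}/q$. Its total mass is $\alpha$. Draw $M$ books, with all words $x_i$ independent and distributed as $\nu$. Let $\pi_i$ be the masses and $\mathcal I_j$ the indices of book $j$. The candidate targets are

$$p^{(j)}=(1-\alpha)\nu+\sum_{i\in\mathcal I_j}\pi_i\delta_{x_i}.$$

For $y\in\mathbb R^d$, define

$$Z_x=\frac{e^{x\cdot y}}{\prod_l\cosh y_l},\qquad \tau=\tanh y,\qquad w_i=\pi_iZ_{x_i},\qquad v_i=x_i-\tau.$$

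Note that $|v_i|^2\le4d$. The measure $Z_x\nu(dx)$ is a product probability measure with mean $\tau$ and covariance at most $I$.

Fix $j$. At every time, the noisy law of $p^{(j)}$ has density $h$ relative to the noisy law of $\nu$, and its denoiser is $\tau+u$, where

$$h=1-\alpha+\sum_{i\in\mathcal I_j}w_i\ge\tfrac12,\qquad u=\frac1h\sum_{i\in\mathcal I_j}w_iv_i.\tag{21}$$

Our networks will not depend on time, and the grid has total duration below $2^{J+1}$. To bound the expected loss of a network $\tau+\widetilde u$, it therefore suffices to bound $\mathbb E[h|u-\widetilde u|^2]$ uniformly in $y$. In Sections B.2–B.4, $y$ is fixed and expectations are over the books.

### B.2 Estimates for one book

For any $\psi\ge0$,

$$\sum_{i\in\mathcal I_j}\mathbb E[w_i\psi(w_i)]=\frac\alpha q\,\mathbb E_{x\sim\nu}\Bigl[Z_x\sum_{k=1}^q\psi(2^{-k}\alpha Z_x/q)\Bigr].$$

The arguments of $\psi$ form a geometric sequence, and $\mathbb EZ_x=1$. With sums over $\mathcal I_j$, we obtain

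$$\sum\mathbb P(w_i\ge z)\le\frac{2\alpha}{qz},\qquad \sum\mathbb E[w_i^2;\,w_i\le z]\le\frac{2\alpha z}q\qquad(z>0),\tag{22}$$

$$\sum\mathbb E[w_i;\,1<w_i\le z]\le\frac\alpha q(1+\log_2z)\qquad(z\ge1).\tag{23}$$

Let $U_z=\sum_{i\in\mathcal I_j}w_iv_i\mathbf 1\{w_i\le z\}$. Its mean has the form $\alpha\,\mathbb E_\nu[Z_x(x-\tau)\phi(x)]$ with $0\le\phi\le1$. The covariance bound shows that this mean has norm at most $\alpha$. Independence and Equation 22 bound the variance, giving

$$\mathbb E|U_z|^2\le\alpha^2+8\alpha z\,d/q.\tag{24}$$

Finally, let $\zeta=\max_{i\notin\mathcal I_j}w_i$. It is independent of book $j$. A union bound over the other books gives

$$\mathbb P(\zeta\ge z)\le\beta/z.\tag{25}$$

### B.3 A refiner that reveals one candidate per query

Let $A_j$ be the set of $y$ at which the largest $w_i$ belongs to book $j$, breaking ties by index. The sets $A_1,\dots,A_M$ are disjoint. For target $j$, use the refiner

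$$f^{(j)}=\tau+u\,\mathbf 1_{A_j}.$$

It is exact on $A_j$. Outside $A_j$, every weight in book $j$ is at most $\zeta$. Split $hu$ at weight one and use $\sum_{i\in\mathcal I_j}w_i\le h$:

$$h|u|^2\mathbf 1_{A_j^c}\le4|U_{\min\{\zeta,1\}}|^2+8d\sum_{i\in\mathcal I_j}w_i\mathbf 1\{1<w_i\le\zeta\}.$$

Equation 25 gives $\mathbb E\min\{\zeta,1\}\le\beta\log(e/\beta)$ and $\mathbb E[1+\log_2\zeta;\,\zeta>1]\le3\beta$. Condition on $\zeta$ and apply Equations 23 and 24. This yields

$$\mathbb E\operatorname{err}(f^{(j)})\le C_J\,\alpha\bigl(\beta\log(e/\beta)+\alpha\bigr)\le\rho\varepsilon/5,\tag{26}$$

provided $\beta$ and the upper limit on $\varepsilon$ are small enough.

### B.4 One Lipschitz proposal for all candidates

Sum over all books to define $\Gamma=1+\sum_iw_i$ and $\Gamma_i=\Gamma-w_i$. Then $\Gamma_i\ge1$ and $\mathbb E\Gamma=1+\alpha M\le d$. Set

$$\chi_i=\operatorname{clip}_{[0,1]}\Bigl(\frac1s\log\frac{w_i}{\Gamma_i}-1\Bigr),\qquad g=\tau+\sum_i\chi_iv_i.\tag{27}$$

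This network does not depend on $j$. A gate opens only when $w_i>e^s\Gamma_i$, so different gates have disjoint closed supports.

**Lipschitz constant.** The gradient of $\log(w_i/\Gamma_i)$ is $x_i$ minus a convex combination of $\tau$ and the other words. Its norm is at most $2\sqrt d$. Where gate $i$ is open, the Jacobian of $g$ is $(1-\chi_i)\nabla\tau+v_i\nabla\chi_i^\top$ almost everywhere. Since $g$ is locally Lipschitz,

$$\operatorname{Lip}(g)\le1+4d/s\le L\,2^{-J-1}\le\frac L{t_k+1},\tag{28}$$

provided $L\ge2^{J+2}$.

**Loss.** An open gate has $w_i>1$. We may therefore write

$$u-\sum_i\chi_iv_i=\frac{U_1}h+\sum_{i\in\mathcal I_j:\,w_i>1}\Bigl(\frac{w_i}h-\chi_i\Bigr)v_i-\sum_{i\notin\mathcal I_j}\chi_iv_i.$$

The absolute values of the middle coefficients sum to at most two. Consequently,

$$h\,|\tau+u-g|^2\le6|U_1|^2+24d\sum_{i\in\mathcal I_j:\,w_i>1}|w_i-h\chi_i|+12dh\,\mathbf 1\{\zeta>e^s\}.\tag{29}$$

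The first term has expectation at most $C_J\alpha$ by Equation 24. For the last term, $h$ has mean one and is independent of $\zeta$. Equations 20 and 25 bound its expectation by $12\alpha$.

For the middle term, note that $w_i\le h\le w_i+\Gamma_i$. An open gate has $h\le2w_i$, so $|w_i-h\chi_i|\le w_i$ in every case. If $w_i>e^{2s}\Gamma_i$, then $\chi_i=1$ and the bound improves to $e^{-2s}w_i$.

The variable $\Gamma_i$ is independent of $w_i$ and is stochastically smaller than an independent copy $\Gamma'$ of $\Gamma$. Replace each $\Gamma_i$ by $\Gamma'$, then apply Equation 23 and Jensen's inequality:

$$\mathbb E\sum_{i\in\mathcal I_j:\,w_i>1}|w_i-h\chi_i|\le\frac\alpha q\bigl(1+\log_2(e^{2s}d)\bigr)+\alpha e^{-2s}\le C_J\frac{\alpha s}d.$$

Choosing $c_1$ small now gives

$$\mathbb E\operatorname{err}(g)\le C_J\,\alpha s\le K/5.\tag{30}$$

Equations 28 and 30 explain the product in the theorem. Widening the gates lowers the Lipschitz bound like $d/s$ and raises the loss bound like $\varepsilon s$.

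### B.5 The sampler misses the planted book

**The target visits $A_j$.** Suppose $X=x_i$ for some $i\in\mathcal I_j$, and let $Y$ be the observation at time $T$. Then $\log Z_{x_i}(Y)$ is a sum of $d$ independent, identically distributed terms with mean $\iota$ and finite variance. For large $d$, it exceeds $\iota d/2$ with probability at least $19/20$. On this event, Equation 20 gives

$$w_i\ge\alpha e^{\iota d/4}/d>20d.$$

The other words are independent of $Y$, so $\mathbb E\Gamma_i(Y)\le d$. Thus $\Gamma_i(Y)\le20d$ with probability at least $19/20$. Averaged over the books, $Y\in A_j$ with probability at least $9/10$.

Apply Markov's inequality to the planted mass that misses $A_j$. With probability at least $4/5$ over the books,

$$p^{(j)}_T(A_j/T)\ge\alpha/2.\tag{31}$$

**The sampler rarely visits $A_j$.** Fix the books, and hence $g$. Run the sampler with every refiner query answered by $\tau(y)$. Its queries and its output multiplied by $T$ meet at most $N+1$ of the sets $A_j$.

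With the same random seed, the run on $f^{(j)}$ is identical unless one of those queries lies in $A_j$. If $\widehat p^{(j)}$ is the output law on instance $j$, it follows that

$$\frac1M\sum_{j=1}^M\widehat p^{(j)}(A_j/T)\le\frac{N+1}M.\tag{32}$$

**Choosing an instance.** Draw the books and a uniform index $j$. By Equations 26 and 30–32 and Markov's inequality, each of the following fails with probability at most $1/5$:

$$\operatorname{err}(f^{(j)})\le\rho\varepsilon,\qquad \operatorname{err}(g)\le K,\qquad p^{(j)}_T(A_j/T)\ge\frac\alpha2,\qquad \widehat p^{(j)}(A_j/T)\le\frac{5(N+1)}M.$$

Some instance satisfies all four.

We have $\alpha M\ge\beta q/4$. Also, $q$ is as large as we wish and is at least a constant multiple of $\min\{n,LK/\varepsilon\}$. For small enough $c$, the assumed budget therefore gives $5(N+1)/M\le\alpha/8$.

For any event $A$, the Hellinger bound gives $\mathrm{KL}(P\|Q)\ge(\sqrt{P(A)}-\sqrt{Q(A)})^2$. Hence

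$$\mathrm{KL}\bigl(p^{(j)}_T\,\big\|\,\widehat p^{(j)}\bigr)\ge\Bigl(\sqrt{\alpha/2}-\sqrt{\alpha/8}\Bigr)^2=\frac\alpha8>\varepsilon.$$

This proves Theorem 2. ∎
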